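# Two Classification Theorems for Uncertainty Calculi with a Multiplicative Composition Operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Compositional models are available in probability theory, possibility theory, Spohn's epistemic belief theory and belief function theory. We ask whether other calculi support them. By a calculus we mean a class of normalized, monotone, null-additive set functions on finite frames that is closed under recoding of variables, conditioning by division, and limits. Composition of consistent valuations must preserve marginals, be commutative, be computable stepwise, and multiply the degrees of events that concern disjoint sets of variables. No additivity, maxitivity, coherence or rule for disjunction is assumed.

We prove that such a calculus, if it can express total ignorance, is one of four, up to raising all degrees to a fixed power. These are the calculus of sets, Spohn's theory, possibility theory with the product t-norm, and the plausibility functions with the composition of Jiroušek, Vejnarová and Daniel. If, instead of ignorance, we require the product rule to hold conditionally on each state of the common variables, then the nontrivial calculi are the first three and probability theory. In each case the composition of consistent valuations is uniquely determined.

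## 1. Introduction

The composition operator builds a multidimensional model from overlapping marginals. It was introduced for probability distributions in [9], for possibility distributions in [17], and for belief functions in [11]. Jiroušek and Shenoy [10] derived its basic properties in the framework of valuation-based systems (VBS) [14], and Kohlas [13] extended their treatment to separative valuation algebras. The uncertainty calculi covered in [10] are probability theory, possibility theory with the product t-norm, Spohn's theory [16], and Dempster-Shafer (D-S) theory. The last of these is exceptional. Its valuation-based composition can produce negative masses, while the operator of [11] stays nonnegative but departs from Dempster's rule.

These results start from a calculus and construct a composition operator. The goal of this paper is to go in the opposite direction. We start from three of the laws in [10, Theorem 2] and the product rule for independent events. The valuations form an unknown class of monotone, null-additive set functions, closed under recoding, conditioning and limits. We then determine both the class and the operator, under either of two further hypotheses.

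The first hypothesis is that total ignorance can be expressed. Up to a power, the calculus must then be the calculus of sets, Spohn's theory, product possibility theory, or the theory of plausibility functions with the operator of [11]. The second is that the product rule also holds conditionally. The nontrivial calculi are then the first three and probability theory. Thus the list in [10], supplemented by sets, is complete under these hypotheses. Probability is not among our assumptions: additive measures and basic probability assignments (BPAs) are constructed in the proofs.

The closest earlier work is of two kinds. Dawid and Studený [6] axiomatized conditional products and derived the semigraphoid properties from their axioms, and we reuse that argument in Section 3. Bloch and Fritz [3] showed that, within probability theory, naturality determines products and relative products of measures. In their theorem the calculus is given.

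The second kind characterizes calculi. Cox [5] postulates functional rules for conjunction and negation. Dubois, Pap and Prade [7] obtain probabilistic, possibilistic and hybrid mixtures for decomposable measures, where the degree of a disjoint union is a function of the degrees of its parts. Both starting points exclude general belief functions. Smets [15] derives belief functions from requirements that include closure under convex combinations. We assume no rule for negation or disjunction, and no linear structure.

Some of our methods have precedents. The alternative between a power and a maximum recalls Bohnenblust's characterization of $L_p$ spaces [4]. Our use of many independent copies is the tensor power method, as in [1]. Proposition 7 is related to Ghirardato's Fubini theorem for capacities [8].

The paper is organized as follows. Section 2 gives the definitions and states the two theorems. Section 3 develops conditional independence. Section 4 derives the rule for disjunction in a calculus with ignorance, and Sections 5 and 6 treat the two resulting cases. Section 7 proves the second theorem. Section 8 compares the results with composition in VBS, and Section 9 lists what remains open.

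## 2. Uncertainty Calculi and Composition

**Variables and Valuations.** Each variable $X$ has a finite nonempty frame $\Omega_X$, and each finite nonempty set is the frame of infinitely many variables. Finite sets of variables are denoted by $r,s,t,\dots$, and $\Omega_r$ is the product of their frames. Subsets of $\Omega_r$ are called *events*. A *valuation* for $r$ is a function $\tau:2^{\Omega_r}\to[0,1]$ with three properties:

1. (*Normalization*) $\tau(\emptyset)=0$ and $\tau(\Omega_r)=1$.
2. (*Monotonicity*) If $E\subseteq F$, then $\tau(E)\le\tau(F)$.
3. (*Null-additivity*) If $\tau(N)=0$, then $\tau(E\cup N)=\tau(E)$.

We call $\tau(E)$ the *degree* of $E$. The third property says that impossible events can be ignored. It means that we describe a calculus by its upper measure, for example by plausibility rather than belief. A valuation is *vacuous* if every nonempty event has degree 1.

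**Calculi.** A *calculus* is a nonempty class $\Psi$ of valuations with three closure properties:

1. (*Recoding*) If $\tau\in\Psi$ is a valuation for $r$ and $h:\Omega_r\to\Omega_s$ is any map, then $E\mapsto\tau(h^{-1}(E))$ belongs to $\Psi$.
2. (*Conditioning*) If $\tau\in\Psi$ and $\tau(F)>0$, then $E\mapsto\tau(E\cap F)/\tau(F)$ belongs to $\Psi$.
3. (*Limits*) A pointwise limit of members of $\Psi$ for the same variables belongs to $\Psi$. In particular, it is null-additive.

Recoding by a projection gives the marginal $\tau^{\downarrow s}$.

**Composition.** Valuations $\rho$ for $r$ and $\sigma$ for $s$ are *consistent* if $\rho^{\downarrow r\cap s}=\sigma^{\downarrow r\cap s}$. A *composition operator* assigns to each consistent pair in $\Psi$ a valuation $\rho\triangleright\sigma\in\Psi$ for $r\cup s$, subject to four axioms:

- **C1** (*Marginal*) $(\rho\triangleright\sigma)^{\downarrow r}=\rho$.
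- **C2** (*Commutativity*) $\rho\triangleright\sigma=\sigma\triangleright\rho$.
- **C3** (*Stepwise composition*) If $r\cap s\subseteq t\subseteq s$, then $(\rho\triangleright\sigma^{\downarrow t})\triangleright\sigma=\rho\triangleright\sigma$.
- **C4** (*Product rule*) If $r\cap s=\emptyset$, then $(\rho\triangleright\sigma)(E\times F)=\rho(E)\sigma(F)$.

Axioms C1–C3 are Properties 2, 4 and 7 of [10, Theorem 2], restricted to consistent pairs. Axiom C4 says that conditioning on one of two independent events leaves the degree of the other unchanged. Nothing is assumed about inconsistent pairs.

We also consider a conditional form of the product rule. Here $x,y,z$ are states of $r\setminus s$, $s\setminus r$ and $r\cap s$, and we omit the braces around singletons.

- **C5** (*Conditional product rule*) $(\rho\triangleright\sigma)(x,y,z)\,\rho^{\downarrow r\cap s}(z)=\rho(x,z)\,\sigma(y,z)$.

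For $p>0$, the class $\Psi^p=\{\tau^p\mid\tau\in\Psi\}$ is again a calculus. The operator carries over to it, and each of C1–C5 is preserved.

**Example 1.** Let Prob be the class of probability measures. Let Poss($\Lambda$) be the class of possibility measures, $\tau(E)=\max_{x\in E}\tau(x)$, with degrees in $\Lambda$. We use three scales:

- $\Lambda=\{0,1\}$ gives the calculus of sets, or relations.
- $\Lambda=\{0,1,c,c^2,\dots\}$, with $0<c<1$, gives Spohn's theory, with ranks $\log_c\tau$.
- $\Lambda=[0,1]$ gives possibility theory.

In all these calculi, the formula

$$(\rho\triangleright\sigma)(x,y,z)=\rho(x,z)\,\sigma(y,z)/\rho^{\downarrow r\cap s}(z),\qquad 0/0=0,\tag{1}$$

defines a composition operator that satisfies C5.

**Example 2.** Let Pl be the class of plausibility functions $\tau(E)=\sum\{m(\mathbf a)\mid\mathbf a\cap E\ne\emptyset\}$, where $m$ is a BPA. Conditioning is Dempster's conditioning. Suppose $\rho$ and $\sigma$ are consistent, with BPAs $m_1,m_2$ and common marginal $m_0$. For focal sets $\mathbf a,\mathbf b$ with the same projection $\mathbf c$ on $r\cap s$, the operator of [11] gives their join the mass

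$$m(\mathbf a\bowtie\mathbf b)=m_1(\mathbf a)\,m_2(\mathbf b)/m_0(\mathbf c).\tag{2}$$

All other sets get mass 0. The projections of $\mathbf a\bowtie\mathbf b$ are $\mathbf a$ and $\mathbf b$, and C1, C2 and C4 follow at once. For C3, note that $(\mathbf a\bowtie\mathbf b^{\downarrow t})\bowtie\mathbf b=\mathbf a\bowtie\mathbf b$ and that the mass of $\mathbf b^{\downarrow t}$ cancels.

This operator violates C5. Take binary variables. Let $m_1$ put mass $1/2$ on $\{(x,z)\}$ and $1/2$ on the whole frame, and define $m_2$ likewise with $\{(y,z)\}$. At the state $(\bar x,\bar y,z)$, the two sides of C5 are $1/2$ and $1/4$.

We can now state the main results.

**Theorem 1.** *Suppose $\Psi$ is a calculus with a composition operator, and suppose it contains the vacuous valuation on a two-element frame. Then one of the following holds.*

1. *$\Psi=\mathrm{Poss}(\Lambda)$ for one of the scales in Example 1, and composition is given by (1).*
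2. *$\Psi^p=\mathrm{Pl}$ for some $p>0$, and composition in $\Psi^p$ is given by (2).*

**Theorem 2.** *Suppose $\Psi$ is a calculus with a composition operator that satisfies C5. Then $\Psi$ consists of the point masses only, or $\Psi=\mathrm{Poss}(\Lambda)$ for one of the scales in Example 1, or $\Psi^p=\mathrm{Prob}$ for some $p>0$. In all cases composition is given by (1).*

## 3. Conditional Independence in a Calculus

From now on, $\Psi$ is a calculus with a composition operator.

**Observables.** Suppose $\tau\in\Psi$. An *observable* is a function from the frame of $\tau$ to a finite set. Tuples of observables are observables, and events are identified with their indicators. We write $[X]$ for the recoding of $\tau$ by $X$. A statement holds *almost surely* (a.s.) if it fails only on an event of degree 0.

We write $X\perp Y\mid Z$ if
$$[X,Y,Z]=[X,Z]\triangleright[Y,Z],$$
where three distinct variables serve as names for $X,Y,Z$. For constant $Z$ we write $X\perp Y$.

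**Proposition 1.** *The following statements hold.*

1. *The relation $X\perp Y\mid Z$ does not depend on the names. It is unchanged if one of the observables is replaced by another such that each is a.s. a function of the other.*
2. *It is symmetric, and $X\perp(Y,W)\mid Z$ holds if and only if $X\perp Y\mid Z$ and $X\perp W\mid(Y,Z)$.*
3. *If $X$ is a.s. a function of $Z$, then $X\perp Y\mid Z$. If $X\perp Y\mid Z$, then $X'\perp Y\mid Z$ for every function $X'$ of $(X,Z)$.*
4. *(Uniqueness) If $X\perp Y\mid Z$, then $[X,Y,Z]$ is determined by $[X,Z]$ and $[Y,Z]$.*
5. *(Existence) Suppose $\sigma\in\Psi$ is a valuation for two variables whose second marginal is $[Z]$. Then $\tau$ can be extended, within $\Psi$, by an observable $Y$ such that $[Y,Z]=\sigma$ and $Y\perp X\mid Z$ for every original observable $X$.*

**Proof:** For disjoint sets of variables, write $r\perp s\mid v$ if $\tau^{\downarrow r\cup s\cup v}=\tau^{\downarrow r\cup v}\triangleright\tau^{\downarrow s\cup v}$. Symmetry is C2. By C3,
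$$\tau^{\downarrow r\cup v}\triangleright\tau^{\downarrow s\cup u\cup v}=(\tau^{\downarrow r\cup v}\triangleright\tau^{\downarrow s\cup v})\triangleright\tau^{\downarrow s\cup u\cup v}.$$
If $r\perp s\mid v$ and $r\perp u\mid s\cup v$, the right side equals $\tau^{\downarrow r\cup s\cup u\cup v}$. Conversely, if the left side equals this marginal, then C1 gives $r\perp s\mid v$, and substitution gives $r\perp u\mid s\cup v$.

Suppose the variables in $r$ are a.s. a function of those in $v$. Both $\tau^{\downarrow r\cup s\cup v}$ and $\tau^{\downarrow r\cup v}\triangleright\tau^{\downarrow s\cup v}$ satisfy this functional relation a.s., and they have the same marginal for $s\cup v$. By null-additivity they are equal. Thus $r\perp s\mid v$.

Next suppose $r\perp s\mid v$. If $r'$ is a.s. a function of $r\cup v$, then $r'\perp s\mid r\cup v$. Hence $r\cup r'\perp s\mid v$, and so $r'\perp s\mid v$. If $v$ and $v'$ are a.s. functions of each other, we get $r\cup v'\perp s\mid v$, hence $r\perp s\mid v\cup v'$. Together with $v\perp s\mid v'$, this gives $r\perp s\mid v'$.

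By recoding, finitely many observables can be adjoined as new variables. Statements 1–3 follow, and Statement 4 is the definition. For Statement 5, adjoin a variable for $Z$ and compose with $\sigma$. □

We call the operation in Statement 5 *attaching $Y$ along $Z$*, and we keep the symbol $\tau$ for the extension.

Observables are *independent* if each is independent of the tuple of its predecessors. By Statement 2, any two disjoint subfamilies are then independent, also conditionally on a third one. Independent observables with prescribed valuations from $\Psi$ always exist. Their joint valuation is unique, and it is multiplicative on rectangles by C4.

**Proposition 2.** *Suppose $U\perp X$, $Y$ is a function of $X$, and $U'$ is a function of $(U,Y)$ such that $[U',Y]=[U,Y]$. Then $[U',X]=[U,X]$.*

**Proof:** We have $U\perp Y$, hence $U'\perp Y$. We also have $U\perp X\mid Y$, hence $U'\perp X\mid Y$. Thus $U'\perp X$, and uniqueness applies. □

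The next estimates are uniform over the whole calculus.

**Proposition 3.** *The following statements hold.*

1. *For every $\varepsilon>0$ there is $\delta>0$ such that $\tau(N)\le\delta\,\tau(E\cup N)$ implies $\tau(E)\ge(1-\varepsilon)\,\tau(E\cup N)$.*
2. *There is a constant $K$ such that $\tau(E\cup F)\le K\max\{\tau(E),\tau(F)\}$.*

**Proof:** Suppose Statement 1 fails for some $\varepsilon$. In each counterexample, condition on $E\cup N$ and recode by the indicator of $E$. We obtain valuations on two points in which one point has degree at most $1-\varepsilon$ and the degree of the other tends to 0. A limit point of these is not null-additive, which is a contradiction.

For Statement 2, take $\varepsilon=1/2$ and $K=\max\{2,1/\delta\}$. □

## 4. Ignorance and the Rule for Disjunction

In Sections 4–6 we assume that $\Psi$ contains the vacuous valuation on two points. By C4, a tuple of independent vacuous observables is vacuous. By recoding, $\Psi$ therefore contains all vacuous valuations.

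We first show that an independent vacuous observable can take any value as a function of the others.

**Proposition 4.** *Suppose $V$ is vacuous and $V\perp X$. For $E\subseteq\Omega_V\times\Omega_X$ with projection $E^{\downarrow X}$,*
$$\tau((V,X)\in E)=\tau(X\in E^{\downarrow X}).$$

**Proof:** The inequality $\le$ is monotonicity. Identify $\Omega_V$ with a cyclic group, and choose $h:\Omega_X\to\Omega_V$ such that $(h(x),x)\in E$ for all $x\in E^{\downarrow X}$.

Let $V_1$ be vacuous on $\Omega_V\cup\{*\}$, with $X,V_1,V$ independent. Put $Y=h(X)$ if $V_1=*$, and $Y=V_1$ otherwise. Then $Y$ is vacuous and independent of $V$. So $(V,Y)$ is vacuous, and so is $(V+Y,Y)$. Proposition 2, applied to $V\perp(V_1,X)$, gives $[V+Y,X]=[V,X]$.

The event $\{(V+Y,X)\in E\}$ contains $\{V_1=*,\ V=0,\ X\in E^{\downarrow X}\}$. By C4, the latter has degree $\tau(X\in E^{\downarrow X})$. □

**Increasing Events.** A set $D\subseteq\mathbb R^n$ is *increasing* if it contains every vector that lies coordinatewise above one of its elements.

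**Proposition 5.** *Suppose $L_1,\dots,L_n$ are independent real-valued observables and $D$ is increasing. Then $\tau((L_1,\dots,L_n)\in D)$ depends only on $D$ and the tail degrees $\tau(L_i\ge t)$.*

**Proof:** Attach independent vacuous observables $V_i$ on the frames of the $L_i$, and put $M_i=\min(L_i,V_i)$. By Proposition 4,
$$\tau(M_i\in B)=\tau(L_i\ge\min B)$$
for every nonempty subset $B$ of the frame. The $M_i$ are independent, so their joint valuation is determined by the tail degrees. Since $D$ is increasing, Proposition 4 also shows that $\{(M_i)_i\in D\}$ and $\{(L_i)_i\in D\}$ have the same degree. □

**Disjunction.** Let $\Lambda$ be the set of all degrees that occur in $\Psi$. It is closed under multiplication by C4. It is a closed set, because valuations on two points have convergent subsequences.

By Proposition 5, the union of two independent events with degrees $a,b\in\Lambda$ has a degree $S(a,b)$ that depends only on $a$ and $b$. The operation $S$ is commutative and associative, $S(a,0)=a$, and $S(a,b)\ge\max\{a,b\}$.

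Suppose $F\subseteq E$ have degrees $v\le u$, with $u>0$, and suppose an event $A$ of degree $a$ is independent of $(E,F)$. Then $v/u\in\Lambda$ by conditioning, and

$$\tau((A\cap E)\cup F)=u\,S(a,v/u).\tag{3}$$

Indeed, the event on the left is $\{1_A+(1_E+1_F)\ge2\}$, so its degree depends only on $a,u,v$. We may therefore take $F=E\cap B$, with $A,E,B$ independent and $\tau(B)=v/u$. The event is then $E\cap(A\cup B)$, which proves (3).

Now let $A,B,Y$ be independent events with degrees $a>0$, $b$ and $y$. Since $A\cup(B\cap Y)=(B\cap(A\cup Y))\cup A$, Equation (3) gives $a/S(a,y)\in\Lambda$ and

$$S(a,by)=S(a,y)\,S\big(b,\ a/S(a,y)\big).\tag{4}$$

To solve this equation we use standard facts on t-conorms, that is, commutative, associative, nondecreasing operations on $[0,1]$ with identity 0. They can be found in [12].

**Proposition 6.** *Suppose $S$ is a continuous t-conorm. If $S(e,e)=e$, then $S(e,y)=\max\{e,y\}$ for all $y$. If $S(a,a)>a$ and $S(a,b)<1$ for all $a,b\in(0,1)$, then $g(S(a,b))=g(a)+g(b)$ for some increasing homeomorphism $g:[0,1]\to[0,\infty]$.*

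**Theorem 3.** *Suppose $\Psi$ contains the vacuous valuations. Then either $S=\max$ and $\Lambda$ is one of the scales in Example 1, or $\Lambda=[0,1]$ and there is $p>0$ such that*
$$1-S(a,b)^p=(1-a^p)(1-b^p).$$

**Proof:** *Step 1: $S(a,y)<1$ whenever $a,y<1$.* By Proposition 3, $S(a,y)\to a$ as $y\to0$. Suppose $S(a,y)=1$ with $a,y<1$. Then $a>0$, and (4) gives $S(a,by)=S(a,b)$ for all $b\in\Lambda$. Hence $1=S(a,y^n)\to a$, a contradiction.

*Step 2: discrete scales.* Let $c=\sup(\Lambda\setminus\{1\})$. If $c=0$, then $\Lambda=\{0,1\}$ and $S=\max$.

Suppose $0<c<1$. By Step 1, $S(a,c)=c$ for all $a\in\Lambda$ with $0<a\le c$. Equation (4) with $y=c$ gives $a/c\in\Lambda$ and $S(a,bc)=c\,S(b,a/c)$. The first fact implies $\Lambda=\{0,1,c,c^2,\dots\}$. The second implies $S=\max$, by induction on the exponents.

*Step 3: continuity.* Suppose $c=1$. Powers of degrees close to 1 are dense in $[0,1]$, so $\Lambda=[0,1]$. The inclusions $B\cap(A\cup Y)\subseteq A\cup(B\cap Y)\subseteq A\cup Y$ give

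$$b\,S(a,y)\le S(a,by)\le S(a,y).\tag{5}$$

Thus $S(a,\cdot)$ is nondecreasing and continuous on $(0,1]$. It is continuous at 0 by Step 1. Being monotone and separately continuous, $S$ is a continuous t-conorm.

Suppose $S(e,e)=e$ for some $e\in(0,1)$. Equation (4) with $a=e\le y$ reads $\max\{e,by\}=y\,S(b,e/y)$. So $S$ agrees with max whenever one argument is at least $e$. Equation (4) with $y=e$ gives $S(ea,eb)=e\,S(a,b)$. These two facts imply $S=\max$.

*Step 4: the remaining case.* If there is no such $e$, Proposition 6 provides a generator $g$. For $\xi>0$, put $\ell(\xi)=-\ln g^{-1}(\xi)$. This function decreases strictly from $\infty$ to 0.

The first inequality in (5) says that
$$\ell(\xi+\alpha)-\ell(\xi'+\alpha)\le\ell(\xi)-\ell(\xi')\qquad(\xi<\xi',\ \alpha>0).$$
Hence $\ell$ is convex. Let $-w$ be its right derivative. The function $w$ is positive, nonincreasing and right-continuous, and it tends to 0 at infinity.

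For $a,b,y\in(0,1)$, put
$$\alpha=g(a),\quad\beta=g(b),\quad\alpha'=g(a/S(a,b)),\quad\eta=g(y),\quad\theta=\theta_b(\eta)=g(by).$$
Since $\ell(\theta)=\ell(\eta)+\ell(\beta)$, the right derivative of $\theta_b$ is $w(\eta)/w(\theta)$. Equation (4), with $b$ and $y$ exchanged, becomes
$$\ell(\alpha+\theta)=\ell(\alpha+\beta)+\ell(\alpha'+\eta).$$
Taking right derivatives in $\eta$, we get

$$\frac{w(\eta)}{w(\theta)}=\frac{w(\alpha'+\eta)}{w(\alpha+\theta)}.\tag{6}$$

First let $\eta\to0$. Then $\theta\to0$, and the left side of (6) tends to $w(\alpha')/w(\alpha)\in(0,1]$. This limit depends only on $b$. It is multiplicative in $b$, because $\theta_{bb'}=\theta_b\circ\theta_{b'}$. So it equals $b^p$ for some $p\ge0$, and
$$w(\alpha')=b^p\,w(\alpha).$$
For fixed $a$, the map $b\mapsto\alpha'$ is a homeomorphism from $(0,1)$ onto $(\alpha,\infty)$. Hence $w$ is continuous. Also $p>0$, since $w$ is not constant. Finally, the right derivative of $\theta_b$ tends to $b^p$ at 0, so

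$$\theta_b(\eta)/\eta\to b^p\quad\text{as }\eta\to0.\tag{7}$$

Next let $\eta\to\infty$, so that $\theta\to\beta$. Equation (6) gives
$$\lim_{\eta\to\infty}\frac{w(\alpha'+\eta)}{w(\eta)}=\frac{w(\alpha+\beta)}{w(\beta)}\in(0,1].$$
Every $\alpha'>0$ occurs here, and the left side turns sums of values of $\alpha'$ into products. So it equals $e^{-\kappa\alpha'}$ for some $\kappa\ge0$. Thus

$$\ln w(\alpha+\beta)-\ln w(\beta)=-\kappa\alpha',\tag{8}$$

and $\kappa>0$ because $w$ is not constant.

Now fix $b$ and let $\alpha\to0$. We have $\alpha=\theta_s(\alpha')$, where $s=S(a,b)\to b$ and $\alpha'\to0$. Since $\theta_s$ is monotone in $s$, (7) gives $\alpha/\alpha'\to b^p$. By (8), the right derivative of $\ln w$ at $\beta$ is $-\kappa b^{-p}=-\kappa e^{p\ell(\beta)}$.

This derivative is continuous, so $w$ is differentiable, and $w'=-\kappa e^{p\ell}w=\kappa e^{p\ell}\ell'$. Both $w$ and $\ell$ vanish at infinity, so $w=(\kappa/p)(e^{p\ell}-1)$. It follows that $\ln(1-e^{-p\ell})$ has constant derivative $-\kappa$. Its limit at 0 is 0. Therefore $1-a^p=e^{-\kappa g(a)}$ for all $a$, which proves the theorem. □

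In the second case of Theorem 3 we replace $\Psi$ by $\Psi^p$. We are left with the *maximum case*, $S(a,b)=\max\{a,b\}$, and the *linear case*, $S(a,b)=a+b-ab$. The right side of (3) becomes $\max\{au,v\}$ and $au+(1-a)v$, respectively.

**Proposition 7.** *Suppose $L_1,\dots,L_n$ are independent real-valued observables, $D$ is increasing, and $G=\{(L_i)_i\in D\}$.*

1. *In the maximum case, $\tau(G)=\max_{x\in D}\prod_i\tau(L_i\ge x_i)$.*
2. *In the linear case, $\tau(G)$ is the probability of $D$ for stochastically independent random variables with tail probabilities $\tau(L_i\ge t)$.*

**Proof:** First suppose the $L_i$ are indicators. Write $G=(A\cap E)\cup F$, where $A=\{L_n=1\}$ and the events $F\subseteq E$ are increasing in the other indicators. Both formulas follow from (3) by induction on $n$.

In general, let $L_i$ have values $t_0<\dots<t_k$ and tail degrees $1=u_0\ge\dots\ge u_k$. Take independent events $C_1,\dots,C_k$ of degrees $u_j/u_{j-1}$, with $0/0=0$. Define a new observable to be $t_j$, where $j\ge0$ is maximal such that $C_1,\dots,C_j$ all occur. It has the same tail degrees as $L_i$. By Proposition 5 we may substitute it for $L_i$, using separate independent events for each $i$. This reduces the claim to indicators. □

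## 5. The Maximum Case: Possibility Theory and Spohn's Theory

So far the rule for disjunction concerns independent events only. We now extend it to all events.

**Theorem 4.** *In the maximum case, $\Psi=\mathrm{Poss}(\Lambda)$ and composition is given by (1).*

**Proof:** *Maxitivity.* Let $A,B$ be any events. Put $t=\max\{\tau(A),\tau(B)\}$ and $j=\tau(A\cup B)$. Take $2n$ independent copies $(A_i,B_i)$ of $(A,B)$. The event $G=\bigcap_i(A_i\cup B_i)$ has degree $j^{2n}$.

Let $G_A$ be the part of $G$ on which at least $n$ of the $A_i$ occur, and define $G_B$ likewise. Then $G=G_A\cup G_B$. The event $G_A$ is increasing in the independent observables $1_{A_i}+1_{A_i\cup B_i}$. Proposition 7 therefore gives $\tau(G_A)\le t^nj^n$, and the same bound holds for $G_B$. By Proposition 3,
$$j^{2n}\le K\,t^nj^n\quad\text{for all }n.$$
Hence $j=t$, so $\Psi\subseteq\mathrm{Poss}(\Lambda)$.

*All possibility measures occur.* Let $\pi$ be a possibility distribution with values in $\Lambda$, and let $\pi(x_0)=1$. Take events $C_x$ of degrees $\pi(x)$ and a vacuous $V$, all independent. Put $X=V$ if $C_V$ occurs, and $X=x_0$ otherwise. By Proposition 4, $\tau(X=x)=\pi(x)$.

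*Composition.* Let $\rho$ and $\sigma$ be consistent, with common marginal $\pi$. Take independent observables $Z$, $X_z$ and $Y_z$, for $z\in\Omega_Z$, with possibility distributions $\pi$, $\rho(\cdot,z)/\pi(z)$ and $\sigma(\cdot,z)/\pi(z)$. When $\pi(z)=0$, choose the last two arbitrarily.

Put $X=X_Z$ and $Y=Y_Z$. By C4, $[X,Y,Z]$ is given by (1), and its marginals are $\rho$ and $\sigma$. By Proposition 1, $X\perp Y\mid Z$. Thus $[X,Y,Z]=\rho\triangleright\sigma$. □

## 6. The Linear Case: Belief Function Theory

Call an observable $X$ *additive* if $[X]$ is a probability measure. An event $R$ is thus additive when $\tau(R)+\tau(R^c)=1$.

**Theorem 5.** *In the linear case, $\Psi=\mathrm{Pl}$ and composition is given by (2).*

**Proof:** *Step 1: every valuation is submodular.* Suppose that
$$\tau(A\cup B)+\tau(A\cap B)>\tau(A)+\tau(B).$$
Choose $a>\tau(A)$ and $b>\tau(B)$ such that $a+b$ is still smaller than the left side. For $n$ independent copies of $(A,B)$, consider the events
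$$G_A=\Big\{\sum1_{A_i}\ge na\Big\},\quad G_B=\Big\{\sum1_{B_i}\ge nb\Big\},\quad G=\Big\{\sum(1_{A_i}+1_{B_i})\ge n(a+b)\Big\}.$$

Apply Proposition 7 to each of them separately. A random variable with the tails of $1_A+1_B$ has mean $\tau(A\cup B)+\tau(A\cap B)$. The weak law of large numbers therefore gives $\tau(G)\to1$, $\tau(G_A)\to0$ and $\tau(G_B)\to0$. Since $G\subseteq G_A\cup G_B$, this contradicts Proposition 3.

*Step 2: a tuple of additive observables is additive.* Let $R$ be an additive event and $E$ any event. Submodularity gives
$$\tau(E)+\tau(R)\ge\tau(E\cap R)+\tau(E\cup R),\qquad\tau(E\cup R)+\tau(R^c)\ge1+\tau(E\setminus R).$$
Adding these yields $\tau(E)\ge\tau(E\cap R)+\tau(E\setminus R)$, and subadditivity gives equality. So $\tau$ splits additively across each additive event. Splitting successively across all events $\{X_i=x\}$ proves the claim.

*Step 3: $\mathrm{Pl}\subseteq\Psi$.* Let $P$ be a probability distribution on $\Omega$. Take events $C_x$ of degrees $\varepsilon P(x)$ and a vacuous $V$ on $\Omega$, all independent. Condition on the event that $C_V$ occurs, and recode by $V$. By Proposition 4, the result is
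$$E\mapsto\frac{1-\prod_{x\in E}(1-\varepsilon P(x))}{1-\prod_{x\in\Omega}(1-\varepsilon P(x))}.$$
This tends to $P$ as $\varepsilon\to0$, so $P\in\Psi$.

Given a BPA $m$, take an additive observable $T$ whose values are the focal sets and whose distribution is $m$. Take an independent vacuous $V$. Put $X=V$ if $V\in T$, and let $X$ be a fixed element of $T$ otherwise. We say that $X$ is *selected from $T$ by $V$*. Proposition 4 gives

$$\tau(X\in E)=\tau(T\cap E\ne\emptyset).\tag{9}$$

Thus $[X]$ is the plausibility function of $m$.

*Step 4: $\Psi\subseteq\mathrm{Pl}$.* Let $X$ be any observable and let $E\subseteq\Omega_X$. The degrees of $\{X\in E\}$ and its complement sum to at least 1. So the valuation of this event is a plausibility function on two points.

By (9), that valuation is realized by an event contained in an additive event of the same degree. We can therefore attach, along $\{X\in E\}$, an additive event $R_E$ that a.s. contains $\{X\in E\}$ and has the same degree. Do this for every $E$, and put
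$$T=\{x\in\Omega_X\mid R_E\text{ occurs for all }E\ni x\}.$$
By Step 2, $T$ is additive. Also $X\in T$ a.s., so $T$ is a.s. nonempty. Almost surely,
$$\{X\in E\}\subseteq\{T\cap E\ne\emptyset\}\subseteq R_E.$$
The outer events have equal degrees, so (9) holds. Thus $[X]$ is a plausibility function.

*Step 5: composition.* Let $\rho$ and $\sigma$ have BPAs $m_1$ on $\Omega_X\times\Omega_Z$ and $m_2$ on $\Omega_Y\times\Omega_Z$, with common marginal $m_0$. Take six independent observables:

- an additive $T$ with distribution $m_0$;
- an additive tuple $I=(I_{\mathbf c})$, indexed by the focal sets of $m_0$, where $I_{\mathbf c}$ has the distribution $m_1$ conditioned on having projection $\mathbf c$;
- an additive tuple $J=(J_{\mathbf c})$, defined in the same way from $m_2$;
- vacuous $V_0,V_1,V_2$ on $\Omega_Z,\Omega_X,\Omega_Y$.

Select $Z$ from $T$ by $V_0$. Select $X$ from $\{x\mid(x,Z)\in I_T\}$ by $V_1$, and select $Y$ from $\{y\mid(y,Z)\in J_T\}$ by $V_2$.

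By Step 2 and C4, $(T,I,J)$ is additive and has the product distribution. As $(V_0,V_1,V_2)$ varies, $(X,Y,Z)$ ranges over $I_T\bowtie J_T$. By Proposition 4, the BPA of $[X,Y,Z]$ is therefore (2), and its marginals are $\rho$ and $\sigma$. It remains to show that $X\perp Y\mid Z$.

Independence of the six observables gives $X\perp Y\mid(T,Z)$. Attach along $Z$ an observable $T'$ with $[T',Z]=[T,Z]$. The pair $(T,T')$ is additive by Step 2, and $Z\in T\cap T'$ a.s. For every $z$,
$$\tau(z\in T)=\tau(z\in T')=\tau(Z=z)\le\tau(z\in T\cap T').$$
Hence $T=T'$ a.s. Since $T'\perp Y\mid Z$ by construction, we get $T\perp Y\mid Z$. Together with $X\perp Y\mid(T,Z)$, this gives $X\perp Y\mid Z$. □

Theorems 3, 4 and 5 prove Theorem 1.

## 7. The Conditional Product Rule and Probability Theory

We now prove Theorem 2, so assume C5. If $\Psi$ contains the vacuous valuation on two points, Theorem 1 applies, and Example 2 excludes its second alternative. If in every valuation each event or its complement has degree 0, then $\Psi$ consists of the point masses. Assume that neither of these holds.

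**Coins.** A *coin of degree $d$* is an observable with values in $\{0,1\}$ such that both values have degree $d$. Sums involving coins are taken modulo 2. Let $\Delta$ be the set of degrees of coins. We use two observations.

- If disjoint events $E,F$ have the same degree $t>0$, then $t/\tau(E\cup F)\in\Delta$, by conditioning.
- If a coin $U$ is independent of an event $C$, then $[U+1,C]=[U,C]$ by uniqueness. Hence $U+1_C$ is a coin.

Some event $A$ and its complement both have positive degree. For an independent copy $A'$, the events $A\setminus A'$ and $A'\setminus A$ have equal positive degrees. So $\Delta$ is nonempty. It is compact and contained in $[1/K,1)$.

**Proposition 8.** *The set $\Delta$ has exactly one element.*

**Proof:** Let $d$ be either the least or the greatest element of $\Delta$. In both cases,

$$d_1,d_2\in\Delta\ \text{ and }\ d_1d_2=d^2\quad\text{imply}\quad d_1=d_2=d.\tag{10}$$

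Call an event $C$ *neutral* if $U+1_C$ has degree $d$ when $U$ is an independent coin of degree $d$. This property depends only on $[C]$.

*Step 1: invariance.* If $C$ is neutral, then $[U+1_C,C]=[U,C]$. To see this, note that the transformation exchanges the two states of $(U,1_C)$ in which $C$ occurs. It permutes the four events $\{U=0\}$, $\{U=1\}$, $\{U=1_C\}$ and $\{U\ne1_C\}$, all of degree $d$. On every other event it acts either trivially or as $U\mapsto U+1$.

By Proposition 2, it follows that

$$[U+1_C,X]=[U,X]\tag{11}$$

whenever $U$ is a coin of degree $d$, $U\perp X$, and $C$ is a neutral event determined by $X$.

*Step 2: there are neutral events of degree $d^n$ for all $n\ge1$.* Let $U,U_1,U_2$ be independent coins of degree $d$. The degree of $\{U=U_1\}$ lies in $\Delta$, and this event consists of two disjoint events of degree $d^2$. By (10), its degree is $d$. So $\{U_1=1\}$ is neutral.

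By (11), the valuation of $(U,U_1,U_2)$ is invariant under adding one coordinate to another. It is also invariant under adding constants, hence under all affine bijections of $\{0,1\}^3$. So every two-point set has the same degree as $\{U=U_1=0\}$, namely $d^2$.

The event $\{U=U_1U_2\}$ consists of two disjoint two-point sets, and its degree lies in $\Delta$. By (10), $\{U_1U_2=1\}$ is neutral.

Now let $C$ be neutral and independent of the three coins. By (11), both
$$U\mapsto U+U_1U_2\qquad\text{and}\qquad U_2\mapsto U_2+1_C$$
preserve the valuation of $(U,U_1,U_2,C)$. Applying the first, the second and the first again sends $U$ to $U+U_11_C$. (This is the borrowed-bit construction for reversible circuits [2].) Hence $C\cap\{U_1=1\}$ is neutral, and the claim follows by induction.

*Step 3: if $U$ has degree $d$ and $W$ is any independent coin, then $\tau(U=W)=d$.* Take a neutral $C$ of degree $d^n$, independent of $W$. Put $E=C\cap\{W=0\}$ and $F=C\cap\{W=1\}$. Attach along $E$ an event $C'$ with $[C',E]=[C,E]$. Then $C'$ is neutral and a.s. contains $E$.

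Let $N=F\cap C'$. Applying C5 to $F\perp C'\mid E$, at the state where $E$ does not occur, gives
$$\tau(N)\,\tau(E^c)=\tau(F)\,\tau(C'\setminus E)\le d^{2n}.$$
Since $\tau(E^c)\ge\tau(W=1)\ge1/K$, we have $\tau(N)\le Kd^{2n}$.

Attach $U$ independently of everything else, and consider
$$G=C\cap\{U=W\},\qquad G'=C\cap\{U+1_{C'}=1\}.$$
By C4, $\tau(G)=d^n\,\tau(U=W)$. By (11), $\tau(G')=d^{n+1}$.

The two events agree a.s. outside $N$, and $\tau(N)/\tau(G')\to0$ as $n\to\infty$. Proposition 3, applied to both $G$ and $G'$, gives $\tau(G)/\tau(G')\to1$. This ratio equals $\tau(U=W)/d$ for every $n$, which proves the claim.

Finally, take independent coins of the least and the greatest degree. By Step 3, the degree of the event that they agree equals both of these numbers. □

**Proof of Theorem 2:** After passing to a power of $\Psi$, we may assume $\Delta=\{1/2\}$. Let $K$ be the constant of Proposition 3 for this calculus.

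Two disjoint events of degree $t$ now have a union of degree $2t$. Hence $2^k$ such events have a union of degree $2^kt$. A family of $M$ such events contains a subfamily of size $2^{\lfloor\log_2M\rfloor}$ and is covered by two subfamilies of that size. Its union therefore has degree between $Mt/2$ and $KMt$.

Let an event and its complement have degrees $a$ and $b$, and take $n$ independent copies. The event that exactly $k$ of them occur consists of $\binom nk$ disjoint events of degree $a^kb^{n-k}$. Put
$$M_n=\max_k\binom nk a^kb^{n-k}.$$
The lower bound above gives $M_n\le2$. The upper bound and Proposition 3 give $1\le K^{1+\lceil\log_2(n+1)\rceil}M_n$. Since $M_n^{1/n}\to a+b$, we conclude that $a+b=1$.

By conditioning, every valuation is thus a probability measure. Recodings of independent coins give all distributions with dyadic values, and limits give the rest. Finally, C5 determines the composition. □

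## 8. Comparison with Composition in Valuation-Based Systems

In [10], composition is defined by $\rho\oplus\sigma\ominus\sigma^{\downarrow r\cap s}$. In D-S theory, this multiplies and divides commonality functions. Commonality and plausibility agree on singletons, so C5 is the restriction of this formula to single states. Example 4 of [10] shows that the result can have negative masses. By Theorem 2, this cannot be repaired even if the formula is kept only on single states.

**Corollary.** *No operator that maps all consistent pairs of BPAs to BPAs satisfies C1–C3 together with C5 for their plausibility functions.*

**Proof:** Proposition 1 does not use C4. It shows that events determined by independent observables are independent, so C5 implies C4. But Pl is not among the calculi of Theorem 2. □

Theorem 1 also gives an axiomatic justification of the operator of [11]. Among calculi with ignorance, it is, up to a power, the only composition of consistent pairs that is not possibilistic.

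The next two examples show that two of our assumptions are needed.

**Example 3.** On Poss($[0,1]$), the formula $\min\{\rho(x,z),\sigma(y,z)\}$ satisfies C1–C3. It is Vejnarová's composition for the Gödel t-norm [17]. So C4 cannot be omitted from Theorem 1. On the other hand, one may replace the product in C4 by any strict t-norm, and the division in conditioning by its inverse. A change of scale reduces this to our setting.

**Example 4.** Consider all products $\tau=\tau_1\tau_2$, where $\tau_1$ and $\tau_2$ are Spohn valuations with the same null events and with $c=1/2$ and $c=1/3$, respectively. By unique factorization, $\tau$ determines both factors. The class is closed under recoding and conditioning, and it contains the vacuous valuations. Composing the factors separately satisfies C1–C5.

However, the class contains the valuations on two points with degrees $(2^{-k},3^{-k})$ for all $k$. So no power of it is contained in any calculus on our lists. Closure under limits therefore cannot be omitted.

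## 9. Summary and Conclusions

We have studied calculi of monotone, null-additive set functions that are closed under recoding, conditioning and limits, and that carry a composition operator satisfying C1–C4. If ignorance is expressible, the axioms force a rule for disjunction. They then force either maxitive measures or, up to a power, plausibility functions. If the conditional product rule holds, the nontrivial possibilities are the maxitive calculi and, up to a power, probability theory. In each case the axioms also determine the composition of consistent valuations.

One case is not settled: a calculus without the vacuous valuation whose composition violates C5. In the absence of ignorance, Section 7 uses C5 only in Proposition 8 and to identify the final operator. A new class of valuations would therefore have to contain coins of two different degrees, both below 1. We know of no such calculus.

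We have also not classified the extensions of these operators to inconsistent pairs, or the calculi whose conjunction is a t-norm that is not strict. Models that are not determined by a set function, such as general credal sets [18], lie outside our framework.
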